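\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\B}{{\cal B}}
\newcommand{\K}{{\cal K}}
\newcommand{\PP}{{\cal P}}
\newcommand{\Nx}{{\sf N}}
\newcommand{\Inv}{{\rm Inv}}
\newcommand{\ze}{{\tt 0}}
\newcommand{\on}{{\tt 1}}

\begin{document}

\title{Temporal Logic of Knowledge $LTK_r$, Free Algebras of Finite Rank, Undecidability at One Quantifier Alternation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{$LTK_r$, Free Algebras, Undecidability}
\institute{}
\maketitle

\begin{abstract}
We study how far the decidability of admissible rules in the linear intransitive logic of knowledge and time $LTK_r$ extends to other first-order properties of its free algebras. For every finite rank $n\ge1$ and any number of agents, the universal theory of the free algebra is decidable and its $\forall\exists$-theory is undecidable. More generally, for $m\ge1$ its $\Sigma_{m+1}$-theory is $\Sigma^0_m$-hard, and it is $\Sigma^0_m$-complete if there is at most one agent. For countably infinite rank we prove the same hardness with one more block of quantifiers. In all these ranks the elementary theory is equivalent to true arithmetic. In terms of inference rules, no algorithm decides whether given places in a rule can be filled with formulas in one parameter so that the rule becomes admissible. The proofs represent finite sets by the cycles of shift registers that run against the flow of time.
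\end{abstract}

\noindent{\bf Keywords:} Temporal logic, Epistemic logic, Admissible rules, Free algebras, Definable valuations, Undecidability

\section{Introduction}

An inference rule is admissible in a logic if every substitution that turns its premises into theorems does the same to its conclusion. This is a universal statement about the free algebras of the logic. Other natural questions about substitutions need a second block of quantifiers. We may ask, for instance, whether every unifier of one formula extends to a unifier of another, or whether the coefficients of a rule can be chosen to make it admissible. So an algorithm for admissibility raises the question of how many more quantifiers can be handled.

Rybakov proved that admissibility is decidable for $S4$, intuitionistic logic and many other transitive logics (\cite{ryb97}), and that the elementary theories of free topo-Boolean and pseudo-Boolean algebras are undecidable (\cite{ryb85}). Artemov and Beklemishev proved undecidability for the free diagonalizable algebras of positive rank (\cite{ab}). For such logics the worlds of the characterizing models are described by formulas, so the algebra can speak about them (see \cite{dj}). Undecidability results are also known for admissibility in logics with the universal modality (\cite{wz}) and for Boolean algebras with an automorphism (\cite{hp}).

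Lukyanchuk and Rybakov gave an algorithm for admissibility in the intransitive logic $LTK_r$ (\cite{lr}, see also \cite{lr15}). They use definable valuations on an $n$-characterizing model, that is, tuples from the free algebra $F(n)$. They also observe that {\em no} world of this model is definable. Thus the usual material for an undecidability proof is missing, and time is a plain successor relation. One could hope that the whole elementary theory of $F(n)$ is decidable, at least when there are no agents. We know of no earlier result on this theory.

In this paper we show that, for each finite $n\ge1$, decidability ends at the first quantifier alternation. The $\Sigma_{m+1}$-theory of $F(n)$ is $\Sigma^0_m$-hard for every $m\ge1$ (Theorem \ref{hard}). The lower bound uses no agent operators and no constants for generators, and it can be stated for a single inference rule with one parameter (Theorem \ref{rule}). It is sharp in two senses: the universal theory is decidable, and for at most one agent every level has a matching upper bound (Theorem \ref{exact}). For countably infinite rank our lower bound needs one more block, and we do not treat the two-block fragment there.

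The idea is to replace definable worlds by cycles. A formula can prescribe which cluster is to be put in front of a given model. Repeating this gives a feedback shift register, which has finitely many cycles (cf. \cite{gol}). The basins of these cycles are definable, and their number is arbitrary. We show that every map between the basins of two registers is carried out by two further registers. Universal conditions suffice to check that this is done correctly.

\section{Necessary Definitions and Notation}

Fix a number $k\ge0$ of agents. Formulas are built from variables $p_1,p_2,\dots$ by Boolean operations and $\Box_T,\Box_\sim,\Box_1,\dots,\Box_k$. An {\it $LTK_r$-frame} is a finite or infinite chain $C_0,C_1,\dots$ of disjoint nonempty sets, called {\it clusters}. The relation $R_T$ leads from each world of $C_t$ to all worlds of $C_t$ and of $C_{t+1}$, if the latter exists. The classes of the equivalence $R_\sim$ are the clusters, and $R_1,\dots,R_k$ are equivalences contained in $R_\sim$. The logic $LTK_r$ consists of the formulas valid in all such frames. A finite model can be continued by copies of its last cluster without changing truth values, so we use only infinite chains. The {\it time degree} of a formula is the nesting depth of $\Box_T$ in it.

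For $1\le n\le\omega$, the free algebra $F(n)$ consists of the formulas in the first $n$ variables modulo equivalence in $LTK_r$. Its first-order language has equality and the Boolean and modal operations. Inequalities $x\le y$ count as equations. The generators $p_i$ may occur only in sentences {\it with coefficients}. A {\it $\Sigma_m$-formula} has $m$ alternating blocks of quantifiers, the first existential, and $\Pi_m$ is dual. The {\it $\Sigma_m$-theory} is the set of true $\Sigma_m$-sentences. Hardness for the arithmetical class $\Sigma^0_m$ refers to many-one reductions.

We use the Davis--Putnam--Robinson--Matiyasevich theorem (\cite{mat,dav}) in the following form. From an index of a recursively enumerable relation on the positive integers one can compute a definition of it by an existentially quantified conjunction of equations $a+b=c$ and $a\cdot b=c$ between variables. (Note that $a=1$ is expressed by $a\cdot a=a$.)

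A {\it letter} is a cluster, with its relations $R_i$ and a valuation of the first $n$ variables. Two letters are identified if the same formulas of time degree $0$ hold throughout them. Let $K$ be the set of letters. Each formula of time degree $0$ defines the set of letters throughout which it holds, and these sets form a field $\K$ of subsets of $K$.

For finite $n$, a letter is {\it basic} if every variable is constant on it. Then every formula is constant on it. So there are exactly $2^n$ basic letters, and each forms a singleton in $\K$. For $n=\omega$ we call all letters basic. We fix two basic letters given by one-world clusters: in $\ze$ all variables are false, and in $\on$ only $p_1$ is true.

A {\it word} is an element $w=w_0w_1\dots$ of $\Omega=K^{\mathbb N}$. The shift $\sigma$ deletes its first letter. A {\it resolution} is a pair $(\PP,d)$, where $\PP$ is a finite partition of $K$ into sets from $\K$, and $d\ge1$. Two words lie in the same {\it box} if their $j$-th letters lie in the same block of $\PP$ for all $j<d$. Let $\B_\PP$ consist of the sets that are unions of $(\PP,d)$-boxes for some $d$, and let $\B=\bigcup_\PP\B_\PP$. We write $Y(w)$ for the truth value of $w\in Y$. The following facts are immediate:
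\begin{itemize}
\item finitely many sets from $\B$ are unions of boxes of one resolution;
\item finitely many distinct words lie in distinct boxes of some resolution;
\item if $w$ and $w'$ lie in one box, so do $aw$ and $aw'$;
\item $\B$ is a field of sets, closed under images and preimages by $\sigma$.
\end{itemize}

Call $x\in F(n)$ {\it flat} if $x=\Box_\sim x$, and put
\[\Nx x:=(x\wedge\Box_Tx)\vee(\neg x\wedge\Diamond_Tx).\]
A word describes a model. Let $[A]$ be the set of words in whose first cluster the formula $A$ holds throughout.

\begin{lemma}\label{flat}
The set $[A]$ is well defined and belongs to $\B$. The map $x\mapsto[x]$ is a Boolean isomorphism from the flat elements of $F(n)$ onto $\B$. If $x$ is flat, then $\Nx x$ is flat and $[\Nx x]=\sigma^{-1}[x]$.
\end{lemma}

\begin{proof}
Use induction on time degree. Each maximal subformula $\Box_TB$ of $A$ is constant on the first cluster, and is true there iff $w\in[B]\cap\sigma^{-1}[B]$. Once these truth values are fixed, $A$ becomes a formula of time degree $0$. This proves the first claim.

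On flat elements the map is clearly a Boolean embedding. If a flat $x$ is true now, then $\Box_Tx$ gives its value in the next cluster. If it is false now, then $\Diamond_Tx$ does. So the image is closed under $\sigma^{-1}$. It contains $\{w:w_0\in U\}$ for all $U\in\K$, hence it is $\B$. \qed
\end{proof}

From now on we identify flat elements with sets from $\B$.

\section{Construction of Registers and Codes}

In this section $1\le n\le\omega$. We represent nonempty finite sets, and all maps between them, inside $\B$.

\medskip
{\it Step 1. Finite sets.}

\begin{definition}
Let $X\in\B$. An {\it $X$-step} leads from a word $w$ to a word $aw\in X$, and an {\it $X$-path} is a sequence of such steps. The set $X$ is a {\it register} if for every $w$ there is a basic letter $a$ with $aw\in X$. For finite $n$, a {\it section} is a register that allows exactly one step from each word. A set $Y\in\B$ is {\it $X$-invariant} if $X\le(Y\leftrightarrow\Nx Y)$.
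\end{definition}

Thus a set is $X$-invariant iff its truth value does not change along $X$-steps. These sets form a Boolean algebra $\Inv(X)$.

\begin{lemma}\label{fin}
Let $X$ be a register. There are functions $a(w)$ and $e(w)$, constant on the boxes of some resolution, with the following properties.

(a) The letter $a(w)$ is basic, and $\rho(w):=a(w)w$ lies in $X$.

(b) The values of $e$ are periodic words of basic letters, and distinct values have disjoint $\sigma$-orbits.

(c) For all $w$ and $l$ there are infinitely many $j$ such that $\rho^j(w)$ and $e(w)$ have the same first $l$ letters.

Consequently $Y(w)=Y(e(w))$ for all $Y\in\Inv(X)$, and $\Inv(X)$ is finite.
\end{lemma}

\begin{proof}
Take a resolution in which $X$ is a union of boxes. A letter that suits (a) for one word suits its whole box, so choose one letter for each box. Then $\rho$ induces a map on the finite set of boxes.

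On each cycle of this map fix a box $B$. If the cycle has length $s$, there is a string $u$ of $s$ basic letters with $\rho^s(w)=uw\in B$ for all $w\in B$. Put $e(w)=uuu\dots$ for all $w$ whose box leads to this cycle. Then (c) holds. The word $uuu\dots$ lies in $B$, and its $\sigma$-orbit equals its $\rho$-orbit, which stays in the boxes of the cycle. This gives (b).

An invariant set does not change along $\rho$ and depends on finitely many positions. So (c) gives the last claim. \qed
\end{proof}

The atoms of $\Inv(X)$ are the {\it components} of $X$. Let $|X|$ be the set of components and $\#X$ their number. We identify $\Inv(X)$ with the power set of $|X|$. For example, $\#\Omega=1$, since any number of letters $\ze$ can be put in front of any word.

\medskip
{\it Step 2. All sizes occur.}

\begin{lemma}\label{size}
For every $s\ge1$ there is a register $X$ with $\#X=s$.
\end{lemma}

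\begin{proof}
Give a letter the bit $1$ if $p_1$ holds throughout it, and the bit $0$ otherwise. Put $b(w)=0$ if the bits of $w$ begin with $0^j10^l1$ for some $0\le j<l<s$, and $b(w)=1$ otherwise. Let $X$ consist of all $aw$ such that $a$ has the bit $b(w)$.

For $0\le l<s$, let $D_l$ consist of the words whose bits begin with $0^j10^l1$ for some $0\le j\le l$. These sets are nonempty, disjoint and closed under $X$-steps. Outside them each step adds the bit $1$, and words beginning with the bits $11$ lie in $D_0$. So every word is in some $D_l$ after two steps, and $l$ depends only on finitely many of its bits. This divides $\Omega$ into $s$ nonempty invariant sets.

From any word in the $l$-th set, $X$-paths reach words beginning with arbitrarily high powers of $\on\ze^l$. Hence every invariant set is constant on it. \qed
\end{proof}

{\it Step 3. Transport along paths.}

For $H,G,Y,Z\in\B$ write $Y\xrightarrow{H,G}Z$ if
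\[G\le(Y\leftrightarrow Z)\quad\mbox{and}\quad H\wedge\neg\Nx G\le(Z\leftrightarrow\Nx Z).\]
So $Z$ agrees with $Y$ on $G$ and does not change along $H$-steps that start outside $G$. In particular,
\begin{equation}\label{first}
Z(w)=Y(w')\ \mbox{ if some $H$-path from $w$ first meets $G$ at $w'$.}
\end{equation}

\begin{lemma}\label{exist}
Let $H,G,Y\in\B_\PP$. Suppose that, for every $w$, the letters $a$ with $aw\in H$ form one block of $\PP$. Then $Y\xrightarrow{H,G}Z$ for some $Z\in\B_\PP$.
\end{lemma}

\begin{proof}
Choose $d$ so that the three sets are unions of $(\PP,d)$-boxes. By assumption, $H$-steps induce a map on the boxes. Let $Z$ be the union of the boxes whose orbit meets $G$ and does so for the first time inside $Y$. \qed
\end{proof}

For $c=(H,G,H',G')$ write $Y\rightsquigarrow_cZ$ if $Y\xrightarrow{H',G'}Z'$ and $Z'\xrightarrow{H,G}Z$ for some $Z'\in\B$.

\begin{definition}
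Let $X,X'$ be registers. The tuple $c$ is a {\it code} from $X$ to $X'$ if

(C1) $Y\in\Inv(X')$ and $Y\rightsquigarrow_cZ$ imply $Z\in\Inv(X)$;

(C2) $\bot\rightsquigarrow_cZ$ implies $Z=\bot$;

(C3) for every $Y\in\Inv(X')$ there is $Z$ with $Y\rightsquigarrow_cZ$.
\end{definition}

The transport conditions only require certain truth values to be equal. Hence the set of pairs $(Y,Z)$ with $Y\rightsquigarrow_cZ$ is closed under Boolean operations. Applying (C2) to symmetric differences, we see that $Y$ determines $Z$. So a code gives a Boolean homomorphism $\Inv(X')\to\Inv(X)$. This is the preimage operation of a unique map $f:|X|\to|X'|$, and we call $c$ a {\it code of $f$}.

If $H$ and $H'$ are sections, then (C3) is automatic. Indeed, Lemma \ref{exist} applies to every $\PP$ such that $\B_\PP$ contains $H,G,H',G',Y$. This is how finite rank saves a quantifier.

\medskip
{\it Step 4. All maps occur.}

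\begin{lemma}\label{maps}
Let $X,X'$ be registers. Every map $f:|X|\to|X'|$ has a code $c=(H,G,H',G')$. For finite $n$, both $H$ and $H'$ can be chosen to be sections.
\end{lemma}

\begin{proof}
Apply Lemma \ref{fin} to $X$. Let $E$ be the finite set of all words $e(w)$, and let $C_e$ be the component containing $e\in E$. By the same lemma, every component of $X'$ contains a word of basic letters. So for each $e\in E$ there is a string $z_e$ of basic letters such that all words beginning with $z_e$ lie in $f(C_e)$. Add to the end of $z_e$ one more basic letter, different from the last letter of the period of $e$.

The words $ve$, where $e\in E$ and $v$ is a possibly empty suffix of $z_e$, are pairwise distinct. Indeed, the $\sigma$-orbit of $ve$ ends in that of $e$, which determines $e$ by Lemma \ref{fin}(b). The length of $v$ is the least number of shifts that makes $ve$ periodic.

Choose a resolution $(\PP,d)$ such that these words lie in distinct boxes, $a(w)$ is constant on boxes, and the components of $X$ and $X'$ are unions of boxes. For finite $n$, let each basic letter form a block of $\PP$.

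Define a second function $a'(w)$. On the box of $ve$, where $v\ne z_e$, it is the letter that precedes the suffix $v$ in $z_e$. On all other boxes it is $\ze$. Let $H$ consist of all $bw$ with $b$ in the block of $a(w)$, and define $H'$ from $a'$ in the same way. For finite $n$ these are sections. Let $G$ be the union of the boxes of the words $e\in E$, and $G'$ the union of the boxes of the words $z_ee$.

Let $w$ lie in a component $C$ of $X$. Its $\rho$-orbit is both an $X$-path and an $H$-path, and it meets $G$ by Lemma \ref{fin}(c). Let it first do so at $w'$, in the box of $e$. Then $C_e=C$. The $H'$-path from $w'$ given by $a'$ runs through the boxes of the words $ve$. It first meets $G'$ at $z_ew'\in f(C)$. By (\ref{first}),
\begin{equation}\label{point}
Y\rightsquigarrow_cZ\ \mbox{ implies }\ Z(w)=Y(z_ew').
\end{equation}
So if $Y\in\Inv(X')$ and $Y\rightsquigarrow_cZ$, then $Z=f^{-1}(Y)$. This gives (C1) and (C2). Two applications of Lemma \ref{exist} give (C3). \qed
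\end{proof}

\section{Undecidability with respect to sentences and inference rules}

A {\it rule condition} is a formula $\forall\bar y\,(\Phi\to\Psi)$, where $\Phi$ and $\Psi$ are conjunctions of equations and $\Phi$ becomes identically true when all of $\bar y$ are $\bot$. Both $\bar y$ and $\Phi$ may be empty.

A conjunction of rule conditions is equivalent to one rule condition. To see this, make their bound variables disjoint, and conjoin the premises and the conclusions. Each original condition is recovered by setting the other bound variables to $\bot$.

A formula is {\it special} if it is a rule condition preceded by existential quantifiers. Special formulas are $\Sigma_2$, and they are closed under conjunction and existential quantification. Below, capital variables range over flat elements. This only adds equations $Y=\Box_\sim Y$, as conjuncts or as premises.

\begin{lemma}\label{def}
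There are formulas ${\rm Reg}(X)$ and ${\rm Code}(c,X,X')$ with the following properties in $F(n)$. The first defines the registers. For registers $X,X'$, the second implies that $c$ is a code from $X$ to $X'$, and every map $|X|\to|X'|$ has a code satisfying it. Both formulas are special for finite $n$ and $\Pi_2$ for $n=\omega$.
\end{lemma}

\begin{proof}
Since $\sigma(H)\in\B$, the rule condition
\begin{equation}\label{cover}
\forall Y\,(H\wedge\Nx Y=\bot\ \to\ Y=\bot)
\end{equation}
says that there is an $H$-step from every word. For $n=\omega$ it defines the registers, and we take (C1)--(C3) for ${\rm Code}$.

Let $n$ be finite. Consider the rule condition
\begin{equation}\label{thin}
\forall y\,(H\wedge y\le\Box_\sim y),
\end{equation}
where $y$ ranges over all of $F(n)$. It says that every word of $H$ begins with a basic letter: for necessity take $y=p_i$, and for sufficiency recall that all formulas are constant on basic letters.

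We claim that $H$ is a section iff it is one of $2^n$ pairwise disjoint sets satisfying (\ref{cover}) and (\ref{thin}). Given such sets and a word $w$, each set contains at least one of the $2^n$ words $aw$ with $a$ basic, hence exactly one. Conversely, from a section we obtain such sets by permuting the first letter cyclically through the basic letters. So being a section is a special formula.

By Lemma \ref{fin}(a), a set is a register iff it contains a section. This gives ${\rm Reg}$. Let ${\rm Code}$ say that $H,H'$ are sections and that (C1) and (C2) hold. The last two are rule conditions, with $Z'$ among the universal variables. Lemmas \ref{exist} and \ref{maps} finish the proof. \qed
\end{proof}

\begin{lemma}\label{re}
From an index of a recursively enumerable relation $P$ on the positive integers one can compute a formula $\delta_P$ such that, for all registers $X_1,\dots,X_r$,
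\[F(n)\models\delta_P(X_1,\dots,X_r)\ \Longleftrightarrow\ P(\#X_1,\dots,\#X_r).\]
The formula is special for finite $n$ and $\Sigma_3$ for $n=\omega$.
\end{lemma}

\begin{proof}
Suppose some registers and some codes between them are given. For invariant $Y$, the statement $Z=f^{-1}(Y)$ is an existentially quantified conjunction of equations. These equations hold when $Y,Z',Z$ are all $\bot$. Therefore each of the following properties is expressed by a special formula.

1) {\it Two compositions of maps are equal}, where the empty composition is the identity. Say that every invariant $Y$ has the same preimage under both.

2) {\it The set $C$ is generated by the images of maps $i_1,\dots,i_s$ under maps $h_1,\dots,h_t:C\to C$}, where $t=0$ is allowed. Say that if $Y\subseteq C$ satisfies $i_l^{-1}(Y)=\emptyset$ for all $l\le s$ and $h_l^{-1}(Y)\subseteq Y$ for all $l\le t$, then $Y=\emptyset$.

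3) {\it Maps $i,j$ into $C$ have disjoint images.} Say that some $Y\subseteq C$ has full preimage under $i$ and empty preimage under $j$.

Now let $A,B,C$ be nonempty finite sets, of sizes $a,b,c$. We have $a+b=c$ iff there are maps $i:A\to C$ and $j:B\to C$ that have left inverses, and whose images are disjoint and cover $C$.

We have $a\cdot b=c$ iff there are maps
\[o:|\Omega|\to C,\qquad h,v:C\to C,\qquad s:A\to A,\qquad t:B\to B,\]
\[i:A\to C,\qquad j:B\to C,\qquad f:C\to A,\qquad g:C\to B\]
such that the point $o$ generates $C$ under $h,v$, and
\[hv=vh,\qquad fh=sf,\qquad fv=f,\qquad gh=g,\qquad gv=tg,\]
\[hi=is,\qquad vj=jt,\qquad fi={\rm id},\qquad gj={\rm id},\qquad ifo=o=jgo.\]
Indeed, if $ab=c$, identify the sets with $\mathbb Z_a$, $\mathbb Z_b$ and $\mathbb Z_a\times\mathbb Z_b$. Take the origin, the unit translations, the axes and the projections. Conversely, let such maps be given. Every element of $C$ has the form $h^xv^yo$, and $(f,g)$ sends it to $(s^xfo,t^ygo)$. Since $f$ and $g$ are onto, $(f,g)$ is onto $A\times B$. Applying $i$ and $j$ to this pair, we recover $h^xo$ and $v^yo$. These determine $h^xv^yo$, because $h$ and $v$ commute. So $(f,g)$ is a bijection.

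Quantify existentially over codes of these maps, using ${\rm Code}$. This defines the relations $\#X_1+\#X_2=\#X_3$ and $\#X_1\cdot\#X_2=\#X_3$ on registers. Substitute these definitions into an existential definition of $P$, and restrict its quantifiers by ${\rm Reg}$. The result is correct by Lemma \ref{size} and has the stated form by Lemma \ref{def}. \qed
\end{proof}

\begin{theorem}\label{hard}
Let $k\ge0$ and $m\ge1$.

1) For every finite $n\ge1$, the $\Sigma_{m+1}$-theory of $F(n)$ is $\Sigma^0_m$-hard. In particular, its $\exists\forall$- and $\forall\exists$-theories are undecidable.

2) The $\Sigma_{m+2}$-theory of $F(\omega)$ is $\Sigma^0_m$-hard.

3) For $1\le n\le\omega$, the elementary theory of $F(n)$ is many-one equivalent to true first-order arithmetic.
\end{theorem}

\begin{proof}
The set of true sentences $\exists a_1\forall a_2\dots Qa_m\,P(\bar a)$ over the positive integers, with $P$ primitive recursive, is $\Sigma^0_m$-complete. Replace each quantifier by a quantifier over $X_i$, restricted by ${\rm Reg}$. Replace $P$ by $\delta_P$ if $Q=\exists$, and by $\neg\delta_{\neg P}$ if $Q=\forall$. Truth is preserved by Lemmas \ref{size} and \ref{re}.

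The last quantifier with its scope becomes
\[\exists X_m({\rm Reg}(X_m)\wedge\delta_P)\qquad\mbox{or}\qquad\neg\exists X_m({\rm Reg}(X_m)\wedge\delta_{\neg P}).\]
This has two blocks for finite $n$ and three for $n=\omega$. Each of the other $m-1$ quantifiers adds one block. This proves 1) and 2).

The translation is uniform in $m$, so true arithmetic reduces to the theory of $F(n)$. Conversely, $LTK_r$ is decidable (\cite{lr}; this also follows from Lemma \ref{univ} below). So $F(n)$ is a computable structure, and its theory reduces to true arithmetic. \qed
\end{proof}

We now return to admissibility. Write $p$ for $p_1$. A rule $\varphi(p,\bar y)/\psi(p,\bar y)$ is {\it admissible with parameter $p$} if $\varphi(p,\bar\beta)\in LTK_r$ implies $\psi(p,\bar\beta)\in LTK_r$ for all formulas $\bar\beta$, in any variables.

\begin{theorem}\label{rule}
For every $k\ge0$ the following problem is $\Sigma^0_1$-hard. Given a rule $r(p,\bar x,\bar y)$, decide whether there are formulas $\bar\alpha$ in the single variable $p$ such that $r(p,\bar\alpha,\bar y)$ is admissible in $LTK_r$ with parameter $p$.
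\end{theorem}

\begin{proof}
Lemma \ref{re} gives, for each Turing machine, a special sentence that holds in $F(1)$ iff the machine halts. In its construction, replace every condition (\ref{thin}) by the equation $H\le\Box_\sim p\vee\Box_\sim\neg p$, which is equivalent to it in $F(1)$. A conjunction of equations amounts to one equation, so the sentence takes the form
\[\exists\bar x\,\forall\bar y\,\bigl(\varphi(p,\bar x,\bar y)=\top\ \to\ \psi(p,\bar x,\bar y)=\top\bigr).\]
Put $r:=\varphi/\psi$. If some $r(p,\bar\alpha,\bar y)$ is admissible, then the sentence holds in $F(1)$, and the machine halts.

Suppose the machine halts. Choose witnesses $\bar\alpha$ in $F(1)$, taking all codes from Lemma \ref{maps}. We must check that the rule conditions still hold when $\bar y$ ranges over $F(\omega)$.

Let $\pi$ send words of rank $\omega$ to words of rank $1$ by forgetting the other variables. A flat element $X$ of $F(1)$ now denotes $\pi^{-1}(X)$. For each letter $a$ of rank $1$, fix a letter $\hat a$ of rank $\omega$ above it. Using these letters, every $X$-path from $\pi(w)$ lifts to an $X$-path from $w$. In particular, (\ref{cover}) is preserved.

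Next, let $X$ be one of our registers and let $Y\in F(\omega)$ be $X$-invariant. Lifting the $\rho$-orbit of $\pi(w)$, we see from Lemma \ref{fin}(c) that $Y(w)$ is the value of $Y$ at the lift of $e(\pi(w))$. This depends only on the box of $\pi(w)$, so $Y\in F(1)$. Thus the components stay the same.

Finally, the paths used for (\ref{point}) lift too. So for invariant $Y$, the relation $Y\rightsquigarrow_cZ$ still forces $Z=f^{-1}(Y)$. Hence (C1), (C2) and the conditions 1), 2) from Lemma \ref{re} hold in $F(\omega)$. All remaining conditions are equations between elements of $F(1)$. \qed
\end{proof}

\section{Decidability with respect to universal sentences}

It remains to show that Theorem \ref{hard} is sharp in finite rank. Let $n$ be finite. By negation and disjunctive normal form, it suffices to consider sentences
\begin{equation}\label{ex}
\exists\bar x\,(\varphi=\top\ \wedge\ \psi_1\ne\top\wedge\dots\wedge\psi_t\ne\top).
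\end{equation}

Let $\Gamma$ be the set of subformulas of $\varphi,\psi_1,\dots,\psi_t$. A {\it state} is a subset of $\Gamma$ containing $\varphi$. A set of states is {\it refuting} if each $\psi_j$ is missing from one of them. For a state $q$, let the translation $B\mapsto B^q$ fix the variables and commute with all operations except $\Box_T$. Put $(\Box_TB)^q=\Box_\sim B^q$ if $B\in q$, and $(\Box_TB)^q=\bot$ otherwise.

Below, $\tau$ ranges over substitutions for $\bar x$ of formulas of time degree $0$ in $p_1,\dots,p_n$. For a letter $a$ put
\[\tau(q,a):=\{B\in\Gamma:\ \tau(B^q)\mbox{ holds throughout }a\}.\]
For states $q,q'$ there is an {\it edge} $q\xrightarrow{a}q'$ if $q'=\tau(q,a)$ for some $\tau$. A {\it run} assigns to each word $w$ a state $q(w)$ and a substitution $\tau_w$, both constant on the boxes of some resolution, so that $q(aw)=\tau_{aw}(q(w),a)$.

\begin{lemma}\label{run}
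The sentence (\ref{ex}), with or without coefficients, holds in $F(n)$ iff there is a run whose set of states is refuting.
\end{lemma}

\begin{proof}
Given a solution $\bar\alpha$, put $q(w)=\{B\in\Gamma:w\in[B(\bar\alpha)]\}$. Obtain $\tau_w$ from $\bar\alpha$ by replacing the maximal subformulas $\Box_TD$ by their truth values in the first cluster of $w$.

Given a run, let $\alpha_i$ be the disjunction of $X\wedge\tau_X(x_i)$ over all boxes $X$. Induction on $B\in\Gamma$ shows that, for all $a$ and $w$, the formulas $B(\bar\alpha)$ and $\tau_{aw}(B^{q(w)})$ agree on the first cluster of $aw$. In the case of $\Box_TB$, the hypothesis applied to the word $w$ shows that $B(\bar\alpha)$ holds throughout the second cluster iff $B\in q(w)$. Thus $w\in[B(\bar\alpha)]$ iff $B\in q(w)$, and $\bar\alpha$ is a solution. \qed
\end{proof}

For $k=0$ a letter amounts to a nonempty set of truth assignments to $p_1,\dots,p_n$. For $k=1$ it amounts to a nonempty set of such sets, one for each kind of $R_1$-class. In these reduced clusters all subsets are definable. So for $k\le1$ the set $K$ is finite, all its subsets belong to $\K$, and the edges can be computed. For $k\ge2$ we use the next lemma. It adapts the classical way of defining all points of a square by its order relation (cf. \cite{hmt}).

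\begin{lemma}\label{one}
Let $k\ge2$. Every finite cluster $C$ is a p-morphic image of a finite cluster in which, under some valuation of $p_1$, every world is defined by a formula in $p_1$ of time degree $0$.
\end{lemma}

\begin{proof}
For each connected component $D$ of $R_1\cup R_2$ choose a sequence $c_0,\dots,c_{l_D}$, with $R_1$-classes of $D$ at the even places and $R_2$-classes of $D$ at the odd places. Let consecutive terms intersect, let each class occur at least $|C|$ times at places of its parity, and let the numbers $l_D$ be distinct.

The new worlds are the triples $(D,i,j)$ with $i$ even, $j$ odd and $c_i\cap c_j\ne\emptyset$. They are $R_1$-related if they share $D,i$, and $R_2$-related if they share $D,j$. Number the elements of each intersection of classes from $0$. If $i$ is the $r$-th even occurrence of $c_i$ and $j$ is the $s$-th odd occurrence of $c_j$, send $(D,i,j)$ to the element of $c_i\cap c_j$ with number $r+s$ modulo $|c_i\cap c_j|$. This map is onto $C$, and it sends each new class onto the corresponding old one. Pull back $R_3,\dots,R_k$ along it. We get a p-morphism.

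Make $p_1$ true at $(D,i,j)$ iff $i<j$. Regard this world as an arrow between the classes $(D,i)$ and $(D,j)$, directed towards the larger index. Consecutive classes are joined. So the longest directed path ending at a class with index $i$ has length $i$, and the longest one starting there has length $l_D-i$. Put
\[\alpha_0=\beta_0=\top,\qquad\alpha_{t+1}=\Diamond_1(p_1\wedge\beta_t),\qquad\beta_{t+1}=\Diamond_2(\neg p_1\wedge\alpha_t).\]
These formulas say that a path of length $t$ starts at the $R_1$-class, respectively the $R_2$-class, of the current world. Exchanging $p_1$ and $\neg p_1$ gives paths that end there. Hence formulas determine $i$, $j$ and $l_D$. \qed
\end{proof}

The following criterion is a version, for fixed rank, of the $SP$-frames of \cite{lr}.

\begin{lemma}\label{univ}
Truth in $F(n)$ of sentences (\ref{ex}) without coefficients is decidable, uniformly in finite $n$.
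\end{lemma}

\begin{proof}
First, it is decidable whether there is an edge from $q$ to $q'$. We have seen this for $k\le1$. For $k\ge2$, such an edge implies that the formula
\[\bigwedge_{B\in q'}\Box_\sim B^q\ \wedge\bigwedge_{B\in\Gamma\setminus q'}\neg\Box_\sim B^q\]
is satisfiable in a cluster. By the usual filtration it is then satisfiable in a finite cluster of computably bounded size. Conversely, by Lemma \ref{one}, any such finite model yields an edge.

Call an edge {\it constant} if it is given by a substitution with values $\top,\bot$. Such an edge is available for every letter, and every edge labelled by a basic letter is constant. The constant edges can be computed. We claim that (\ref{ex}) holds iff there is a path $q_0\to\dots\to q_r$ such that

1) $\{q_0,\dots,q_r\}$ is refuting;

2) there is a constant loop at $q_0$;

3) from each $q_i$ a path of constant edges leads to $q_0$.

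\noindent
This is a decidable property of a finite graph.

Take a refuting run, with resolution $(\PP,d)$, and put $q_0=q(\ze\ze\dots)$. For each $\psi_j$ take the first $d$ letters of a word whose state omits $\psi_j$. Putting all these strings in front of $\ze\ze\dots$, letter by letter, gives a path with 1). Condition 2) is clear, and 3) holds because $q(\ze^dw)=q_0$ for all $w$.

Conversely, take such a path, with $\tau_i(q_{i-1},a_i)=q_i$. Fix return paths as in 3), and let $L$ exceed $r$ plus the length of each of them. A {\it trigger} is a word beginning with $\on\ze^L$. If $w$ is a trigger and $0<|u|\le L$, then $uw$ is not a trigger. So each word has at most one representation $uw$ of this kind.

On the words with no such representation, use $q_0$ and its constant loop. On the words $uw$, proceed letter by letter from the trigger $w$. At the $i$-th added letter $a$ use $\tau_i$, as long as $i\le r$ and $\tau_i(q_{i-1},a)=q_i$. From the first failure on, follow the return path and then the loop. After $L$ letters the state is $q_0$ again. Only finitely many positions and finitely many sets from $\K$ are consulted, so this is a run. It takes the value $q_i$ at $a_i\dots a_1\on\ze\ze\dots$, hence it is refuting. \qed
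\end{proof}

For the higher levels we need coefficients. The next lemma adapts the criterion of van Gool, Marti and Sweering for homomorphic images of de Bruijn graphs (see \cite{vg}), and we claim no novelty for its idea. We include a proof, which uses Krieger's markers (\cite{kr}).

\begin{lemma}\label{coef}
For $k\le1$ and finite $n$, truth in $F(n)$ of sentences (\ref{ex}) with coefficients is decidable.
\end{lemma}

\begin{proof}
Since $K$ is finite, a run amounts to a function $q(w)$ that depends on a bounded prefix of $w$ and satisfies $q(w)\xrightarrow{a}q(aw)$. By Lemma \ref{run} it suffices to decide whether a given nonempty set $Q$ of states is the range of a run. Consider only edges within $Q$, and put $s=|Q|$ and $L=s^3+s^2$. We show that the following decidable conditions are necessary and sufficient.

1) $Q$ is strongly connected, and each state has an outgoing edge for each letter.

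2) Place two tokens anywhere on $Q$. In each round an opponent names a letter, and we move both tokens along edges with that letter. Then we can force the tokens to meet.

3) On each periodic $\sigma$-orbit of size at most $L$ there is a map $e\mapsto q_e\in Q$ with $q_{\sigma e}\xrightarrow{e_0}q_e$ and with the following property. From every pair of a state and a word of the orbit, some pair $(q_e,e)$ can be reached by moves $(q,\sigma e')\to(q',e')$, where $e'$ lies in the orbit and $q\xrightarrow{e'_0}q'$.

For necessity, move a token from $q(w)$ to $q(uw)$ as the letters of $u$ are added. For long $u$ the result does not depend on $w$, and it can be any state of $Q$. This gives 1), 2) and, with $q_e=q(e)$, also 3).

Now assume 1)--3). Two tokens can be merged in $s^2$ rounds. So tokens placed on all states can be merged in $s^3$ rounds, with tokens that have met always moving together. During $s^2$ further rounds, let the merged token follow a fixed path through all of $Q$ for as long as the letters permit, and move it arbitrarily afterwards. Fix such a strategy for $L$ rounds.

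Put $l=sL+L^2$, and list the strings $u_1,\dots,u_r$ of length $l$ that have no period $\le L$. The list contains $\on\ze^{l-1}$. In a given word, for $i=1,\dots,r$ in turn, mark every starting position of $u_i$ that is more than $L$ away from all marks of earlier stages. Any two marks are more than $L$ apart, and every occurrence of a listed string starts within $L$ of a mark.

Put $c=rL$. Whether a position $j\ge c$ is marked depends only on the letters in $[j-c,j+c+l)$. Let $M\in\B$ be the nonempty set of words in which position $c$ is marked. Then $\sigma^jw\in M$ iff position $c+j$ of $w$ is marked.

For each $w$ we define a map $\gamma_w:Q\to Q$ with $q\xrightarrow{w_0}\gamma_w(q)$. Use the first case that applies.

(a) If $w=uw'$ with $w'\in M$ and $0<|u|\le L$, then this representation is unique. Let $\gamma_w$ be the last move of our strategy when the opponent names the letters of $u$ from right to left. On states without tokens use fixed edges.

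(b) If $w$ agrees in its first $L^2$ letters with a word $e$ of period $\le L$, then $e$ is unique. Put $\gamma_w(q_{\sigma e})=q_e$. For every other $q$, take the first move of a fixed shortest path given by 3) for $(q,\sigma e)$. These paths have length less than $sL$.

(c) Otherwise use fixed edges labelled by $w_0$.

Put $j_0=c+2L$ and $D=j_0+sL+L$. We claim that $\gamma_w\circ\gamma_{\sigma w}\circ\dots\circ\gamma_{\sigma^Dw}$ is always constant. If $\sigma^jw\in M$ for some $j\in[L,D]$, then the composition contains a whole play of the strategy, which is constant. Otherwise there is no mark within $L$ of position $j_0$. So the $l$ letters starting there have a period $\le L$. Then case (b) applies, along one orbit, to all $\sigma^jw$ with $j_0\le j<j_0+sL$. These $sL$ maps again compose to a constant.

Let $q(w)$ be the constant value. It depends on a bounded prefix of $w$, and $q(aw)=\gamma_{aw}(q(w))$. So we have a run. Any letters can be put in front of a word from $M$, so the run visits all of $Q$. \qed
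\end{proof}

Combining the lower and upper bounds, we obtain

\begin{theorem}\label{exact}
Let $n\ge1$ be finite.

1) For every $k\ge0$, the universal theory of the free $LTK_r$-algebra $F(n)$ is decidable, and its $\forall\exists$-theory is undecidable.

2) For $k\le1$ and every $m\ge1$, the $\Sigma_{m+1}$-theory of $F(n)$ is $\Sigma^0_m$-complete.
\end{theorem}

\begin{proof}
Part 1) follows from Lemma \ref{univ} and Theorem \ref{hard}. For 2), let the first $m$ blocks of a $\Sigma_{m+1}$-sentence range over formulas in $p_1,\dots,p_n$. What remains is an existential or universal sentence with coefficients, and its truth is decidable by Lemma \ref{coef}. So the $\Sigma_{m+1}$-theory lies in $\Sigma^0_m$. It is hard for this class by Theorem \ref{hard}. \qed
\end{proof}

\end{document}
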